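\documentclass[runningheads,a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\paradot#1{\par\medskip\noindent{\bf\boldmath #1.}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\SetR{\mathbb{R}}

\begin{document}

\title{Lower Semicomputable Value\\ Beyond the Choquet Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Wyeth and Hutter proved that the value functions of utility-based AIXI are lower semicomputable when they are Choquet integrals of a continuous, lower semicomputable utility. We characterize the utilities for which this conclusion holds in all environments, and then show that AIXI's universal mixture admits many more. There, after a constant is added to the utility, the utility may also fall as the history grows. For a fixed computable policy and an estimable continuous utility, this works for every universal mixture exactly when the expected total variation of the utility is finite. For the optimal value function we find a threshold that is the same for all universal mixtures. With $k$ actions, at least two observations, rewards in $\{-1,0,1\}$ and discount factor $\gamma$, it is lower semicomputable after adding a constant if $\gamma<1/k$. If $\gamma>1/k$, it is not even a difference of two bounded lower semicomputable functions.
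\end{abstract}

\section{Introduction}

AIXI \cite{Hut05} ranks policies by their expected utility under a mixture $\xi$ of all lower semicomputable (l.s.c.) environments. The mixture can be approximated from below. When the values can be too, a search over policies produces certified lower bounds converging to the optimum. The main theorem of Wyeth and Hutter \cite[Thm.~16]{WH25} establishes this for Choquet integrals of non-negative, continuous, l.s.c.\ utilities. We determine how much further its conclusion extends.

\paradot{Motivation}
The Choquet integral scores a finite history by its worst continuation, so the score can never fall as the history grows. This excludes an agent that regards some continuations as worse than termination. The simplest such agent receives negative rewards, and its value need not be l.s.c.\ \cite[Sec.~7]{WH25}. However, the utilities $u$ and $u+C$ rank policies identically. For a given agent, the relevant question is therefore whether \emph{some} translate of its utility has an l.s.c.\ value function.

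\paradot{Main contribution}
We strengthen the theorem in three steps.
\begin{enumerate}
\item In arbitrary l.s.c.\ environments, we replace continuity and Choquet form by a weaker condition that is necessary and sufficient (Theorem~\ref{thm:all}).
\item For every universal mixture, we obtain the conclusion, after translation, for \emph{differences} of such utilities under a summability condition (Theorem~\ref{thm:mix}). For a fixed computable policy and estimable continuous utilities, the condition is exact (Theorem~\ref{thm:var}).
\item For discounted rewards of both signs, we show that the optimal value function is l.s.c.\ after translation if $\limsup_t\gamma_t^{1/t}<1/|\cA|$. Under a mild assumption on the percepts, it is not if $\limsup_t\gamma_t^{1/t}>1/|\cA|$ (Theorem~\ref{thm:disc}). Both statements hold for every universal mixture.
\end{enumerate}
The last lower bound is the hardest result. It uses a lemma showing that, after a suitable history, $\xi$ must follow an adaptive opponent to within a factor $1+\delta$.

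\section{Background}

\paradot{Computability of value functions}
Leike and Hutter \cite{LH18} place several versions of AIXI with non-negative rewards in the arithmetical hierarchy. For general utilities, we know of no result on AIXI's values that goes beyond \cite{WH25}. Martin et al.\ \cite{MEH16} show that shifting each \emph{reward} can change an agent's attitude to death. Our constant is added once, to terminating and infinite histories alike, and has no such effect.

\paradot{Effective integration}
Integration of non-negative l.s.c.\ functions is known to be an l.s.c.\ operation \cite{Sch07,HR09}. Lemma~\ref{lem:cum} adapts this fact to our setting. Its uniform converse adapts the Myhill--Shepherdson argument that effective operations are continuous \cite{MS55}.

\paradot{Differences of l.s.c.\ reals}
An l.s.c.\ real $\alpha$ is \emph{Solovay complete} if for every l.s.c.\ real $\alpha'$, some $C\alpha-\alpha'$ with $C$ a positive integer is l.s.c.; see \cite{BS12}, and \cite{BL17} for finer results. Lemma~\ref{lem:abs} is the corresponding property for functions of histories. At the empty history, Theorem~\ref{thm:mix}(a) amounts to Solovay completeness of $\xi(\epsilon)$. The lemma uses that $\xi$ is a mixture, which is stronger than dominance \cite{WSH11}. The link between differences of l.s.c.\ reals and approximations of finite variation, and the idea of diagonalizing against these, come from \cite{AWZ00}.

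\paradot{Allocation games}
G\'acs \cite{Gac83} and Day \cite{Day11} separate monotone complexity from algorithmic probability by nesting requests that an opponent must serve. The proof of Lemma~\ref{lem:copy} borrows this idea of nesting.

\section{Mathematical Preliminaries}

\paradot{Notation}
The action set $\cA$ and percept set $\cE$ are finite, $k:=|\cA|\ge2$, and $a^0,a^1$ are distinct actions. Put $\cH:=\cA\times\cE$ and $\Omega':=\cH^*\cup\cH^\infty$. We write $\epsilon$ for the empty history, $\ell(x)$ for the number of cycles in $x$, $x^-$ for $x$ without its last cycle, and $\sqsubseteq$ ($\sqsubset$) for the (proper) prefix relation. For $x\ne\epsilon$ let $\Delta u(x):=u(x)-u(x^-)$.

A function is \emph{l.s.c.}\ if it is the pointwise limit of a computable non-decreasing sequence of rational-valued functions. Infinite arguments are supplied by an oracle. A function $f$ is \emph{estimable} if $f$ and $-f$ are l.s.c. As in \cite{WH25}, $u:\Omega'\to\SetR$ is \emph{continuous} if for each $\omega\in\cH^\infty$ its oscillation on $\omega_{1:n}\Omega'$ tends to $0$. By compactness, $u$ is then bounded and is a uniform limit of functions of the first $n$ cycles.

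\paradot{Environments and policies}
A function $\nu:\cH^*\to[0,\infty)$ is \emph{chronological} if $\nu(h)\ge\sum_e\nu(hae)$ for all $h,a$. It is an \emph{environment} if also $\nu(\epsilon)\le1$. Every l.s.c.\ environment is the limit of a computable non-decreasing sequence of rational environments of finite support: take the least chronological majorants of finitely supported lower approximations.

A policy $\pi$ assigns to each history a probability distribution on $\cA$. For $h\sqsubseteq x$, let $\pi(x|h)$ be the product of the probabilities of the actions in $x$ after $h$, and let $\nu^\pi(x):=\pi(x|\epsilon)\nu(x)$. For chronological $\nu$ and $t\ge\ell(h)$, induction gives
\begin{equation}\label{eq:level}
\sum_{x\sqsupseteq h,\ \ell(x)=t}\pi(x|h)\nu(x)\le\nu(h),
\qquad
\sum_{x\sqsupseteq h,\ \ell(x)=t}\nu(x)\le k^{t-\ell(h)}\nu(h).
\end{equation}

\begin{definition}[universal mixture]
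A universal mixture is $\xi=\sum_iw_i\nu_i$, where $(\nu_i)$ is an effective enumeration of all l.s.c.\ environments, $i\mapsto w_i>0$ is l.s.c., and $\sum_iw_i\le1$.
\end{definition}

Each semimeasure $\sigma$ on $\cH^*$, such as $\nu^\pi$, determines a finite measure $P_\sigma$ on $\Omega'$ with $P_\sigma(x\Omega')=\sigma(x)$ for all $x$. This is \cite[Thm.~7]{WH25} after rescaling.

\begin{definition}[value functions]
For a Borel utility $u$ on $\Omega'$, let
\[
V^\pi_{\nu,u}(h):=\int_{h\Omega'}u\,dP_{\nu^{\pi_h}},
\qquad
V^*_{\nu,u}(h):=\sup_\pi V^\pi_{\nu,u}(h),
\]
where $\pi_h$ takes the actions in $h$ and then follows $\pi$. We omit the argument when $h=\epsilon$. A value function of $u$ is \emph{l.s.c.\ after translation} if that of $u+C$ is l.s.c.\ for some integer $C\ge0$.
\end{definition}

These are the ``renormalized'' value functions of \cite[Sec.~7]{WH25}; they are not divided by $\nu(h)$. Translation adds the policy-independent term $C\nu(h)$.

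If a function of $(\pi,h)$ is l.s.c., then so is its supremum over $\pi$. Indeed, the function is lower semicontinuous in $\pi$, so the supremum may be taken over a computable dense sequence of policies.

\section{Utilities for Arbitrary Environments}

We first isolate the property of Choquet integrands that makes their values l.s.c.

\begin{definition}[cumulative utility]
A function $f:\Omega'\to[0,\infty]$ is \emph{cumulative} if it is finite and l.s.c.\ on $\cH^*$, $\Delta f\ge0$, and $f(\omega)=\sup_nf(\omega_{1:n})$ for all $\omega\in\cH^\infty$.
\end{definition}

For $u:\cH^\infty\to[0,\infty)$, let $\underline u$ extend $u$ by $\underline u(x):=\inf_{\omega\sqsupset x}u(\omega)$. The Choquet integral of $u$ with respect to $\nu^\pi$ equals $V^\pi_{\nu,\underline u}$ \cite[Lem.~12]{WH25}. So the next lemma contains the semicomputability assertions of \cite[Thm.~16]{WH25}.

\begin{lemma}\label{lem:cum}
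\begin{enumerate}
\item[(a)] If $u:\cH^\infty\to[0,\infty)$ is l.s.c., then $\underline u$ is cumulative.
\item[(b)] If $f$ is cumulative and $\sigma$ is an l.s.c.\ semimeasure, then $\int f\,dP_\sigma$ is l.s.c., uniformly in $f$ and $\sigma$. For l.s.c.\ $\nu$, both $(\pi,h)\mapsto V^\pi_{\nu,f}(h)$ and $h\mapsto V^*_{\nu,f}(h)$ are l.s.c.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $\{u>q\}$, for rational $q$, are uniformly effectively open. Hence $u$ attains its minimum on each cylinder, and $\underline u(x)>q$ iff $x\cH^\infty\subseteq\{u>q\}$. This is semidecidable by compactness. Openness also gives $\sup_n\underline u(\omega_{1:n})=u(\omega)$, and $\Delta\underline u\ge0$ is clear.

(b) Let $\phi(x,s)\ge0$ approximate $f(x)$ from below, and let $f_s(z)$ be the maximum of $\phi(x,s)$ over $x\sqsubseteq z$ with $\ell(x)\le s$. Then $f_s\uparrow f$ on $\Omega'$, and
\[
\int f_s\,dP_\sigma=f_s(\epsilon)\sigma(\epsilon)+\sum_{1\le\ell(x)\le s}\Delta f_s(x)\sigma(x).
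\]
The coefficients are non-negative rationals, so monotone convergence proves the first claim. For the second, apply the first relative to $\pi$, with $\sigma=\nu^{\pi_h}$ and with $f$ set to zero outside $h\Omega'$. \qed
\end{proof}

\begin{example}
The indicator of eventually receiving a given percept is cumulative but not continuous (if $|\cE|\ge2$). The survival utility $1-2^{-\ell(z)}$ is cumulative but not of the form $\underline u$.
\end{example}

\begin{theorem}[Characterization for all environments]\label{thm:all}
Let $u:\Omega'\to[0,\infty)$ be bounded and Borel. Let $\nu$ range over l.s.c.\ environments and $\pi$ over computable policies.
\begin{enumerate}
\item[(a)] $V^\pi_{\nu,u}$ is l.s.c.\ uniformly in programs for $\nu$ and $\pi$ iff there is a cumulative $f$ such that $u=f$ holds $P_{\nu^\pi}$-almost everywhere for all $\nu,\pi$.
\item[(b)] Suppose $u$ is continuous, and l.s.c.\ on $\cH^*$. Then each number $V^\pi_{\nu,u}$ is l.s.c., with no uniformity required, iff $u$ is cumulative.
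\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cum} gives both ``if'' directions. For the converses, let $\nu_x$ be the indicator of the set of prefixes of $x$. Under a policy taking the actions in $x$, the environments $\nu_{x^-}\le\nu_x$ have values $u(x^-)$ and $u(x)$.

(a) Uniformity makes $u$ l.s.c.\ on $\cH^*$. We claim that $V^\pi_{\nu,u}=\sup_nV^\pi_{\mu_n,u}$ whenever $\mu_n\uparrow\nu$ is a uniformly l.s.c.\ sequence of environments. Otherwise one of two cases holds for some rational $q$.
\begin{itemize}
\item $V^\pi_{\nu,u}<q<V^\pi_{\mu_n,u}$ for some $n$. Assign to program $i$ the environment $\nu$ if $i$ halts, and $\mu_n$ otherwise.
\item $\sup_nV^\pi_{\mu_n,u}<q<V^\pi_{\nu,u}$. Assign to $i$ the environment $\mu_n$ if $i$ halts in exactly $n$ steps, and $\nu$ if it never halts.
\end{itemize}
In both cases the environment is l.s.c.\ uniformly in $i$, and its value exceeds $q$ iff $i$ does not halt. This would make non-halting semidecidable, so the claim holds.

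Applied to $\nu_{x^-},\nu_x,\nu_x,\dots$, the claim gives $\Delta u\ge0$. Let $f$ be the cumulative function equal to $u$ on $\cH^*$. Applied to the truncations of $\nu$ at length $n$, the claim gives $V^\pi_{\nu,u}=V^\pi_{\nu,f}$ for all $\nu,\pi$. Use this with $\nu$ set to zero on the histories incomparable with $x$. We get $\int_{x\cH^\infty}(u-f)\,dP_{\nu^\pi}=0$ for every $x$, so $u=f$ almost everywhere.

(b) By continuity it suffices to prove $\Delta u\ge0$. Suppose $\alpha:=u(x^-)>\alpha':=u(x)$, and take rationals $\alpha'<q'<q<\alpha$. For l.s.c.\ $p\in[0,1]$, the environment $(1-p)\nu_{x^-}+p\nu_x$ takes only the values $0,p,1$ and is l.s.c. Hence $v:=(1-p)\alpha+p\alpha'$ is l.s.c., and so is
\[
v+q'+p(\alpha-q)-(1-p)(q'-\alpha')=\alpha+\alpha'-(q-q')p .
\]
With the l.s.c.\ real $\tau:=(\alpha+\alpha')/(q-q')$, this says that $\tau-p$ is l.s.c. Now let $p$ be the fractional part of $\tau+\alpha_0$, where $\alpha_0$ is l.s.c.\ but not estimable. Then $-\alpha_0$ is l.s.c., a contradiction. \qed
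\end{proof}

\section{Utilities for the Universal Mixture}

Theorem~\ref{thm:all} leaves no room for losses if every environment has to be covered. AIXI, however, evaluates policies only in $\xi$. From now on, $\xi$ is an arbitrary universal mixture. The idea is that the expected loss can be bounded by a multiple of an environment, which is already one of the summands of $\xi$.

\begin{lemma}[Absorption]\label{lem:abs}
Let $F:\cH^*\to[0,\infty)$ be l.s.c. Suppose that (a) $F$ is chronological, or (b) $F(h)\le c_{\ell(h)}\xi(h)$ for all $h$, where $\sum_tc_t<\infty$. Then $C\xi-F$ is l.s.c.\ for all large integers $C$.
\end{lemma}

\begin{proof}
(a) Take an integer $M>F(\epsilon)$. Then $F=M\nu_j$ for some $j$, and
$C\xi-F=(Cw_j-M)\nu_j+C\sum_{i\ne j}w_i\nu_i$
is l.s.c.\ once $Cw_j\ge M$.

(b) Let $\rho(h):=F(h)+\sup_\pi\sum_{x\sqsupset h}\pi(x|h)F(x)$. It is finite by \eqref{eq:level}, and both $\rho$ and $\rho-F$ are l.s.c. It is chronological because $\rho(h)=F(h)+\max_a\sum_e\rho(hae)$. Apply (a) to $\rho$ and write $C\xi-F=(C\xi-\rho)+(\rho-F)$. \qed
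\end{proof}

\begin{theorem}[Lower semicomputability with losses]\label{thm:mix}
Let $f,g$ be cumulative, and let $u$ be Borel with $u=f-g$ wherever $g$ is finite.
\begin{enumerate}
\item[(a)] Suppose $\xi^\pi$ is l.s.c.\ and $V^\pi_{\xi,g}<\infty$. Then $V^\pi_{\xi,u}(h)$ is l.s.c.\ after translation on the set of $h$ with $\pi(h|\epsilon)=1$. This set contains $\epsilon$ and, for deterministic $\pi$, every history that can occur.
\item[(b)] Suppose $\Delta g$ is l.s.c.\ and $\sum_{x\ne\epsilon}\Delta g(x)\xi(x)<\infty$. Then $(\pi,h)\mapsto V^\pi_{\xi,u}(h)$ and $h\mapsto V^*_{\xi,u}(h)$ are l.s.c.\ after translation.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $\rho(h):=\int_{h\Omega'}g\,dP_{\xi^\pi}$ is finite, chronological, and l.s.c.\ by Lemma~\ref{lem:cum}. When $\pi(h|\epsilon)=1$,
\[
V^\pi_{\xi,u+C}(h)=\int_{h\Omega'}f\,dP_{\xi^\pi}+\big(C\xi(h)-\rho(h)\big).
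\]
Both terms are l.s.c.\ for large $C$, by Lemmas~\ref{lem:cum} and~\ref{lem:abs}.

(b) By monotone convergence,
$V^\pi_{\xi,g}(h)=g(h)\xi(h)+\sum_{x\sqsupset h}\Delta g(x)\pi(x|h)\xi(x)$.
Dropping the action probabilities gives the finite l.s.c.\ function
\[
\rho(h):=g(h)\xi(h)+\sum_{x\sqsupset h}\Delta g(x)\xi(x).
\]
It is chronological, since
$\rho(hae)=g(h)\xi(hae)+\sum_{x\sqsupseteq hae}\Delta g(x)\xi(x)$. Now
\[
V^\pi_{\xi,u+C}(h)=V^\pi_{\xi,f}(h)+\big(C\xi(h)-\rho(h)\big)
+\sum_{x\sqsupset h}\big(1-\pi(x|h)\big)\Delta g(x)\xi(x).
\]
For large $C$, all three terms are l.s.c.\ in $(\pi,h)$. Finally take the supremum over~$\pi$. \qed
\end{proof}

\paradot{Note on normalization}
We use the mixture as defined in \cite[Def.~14]{WH25}, without raising $\xi(\epsilon)$ to $1$. Raising it would leave the values at all non-empty histories unchanged. At $h=\epsilon$, translation helps only for the unnormalized mixture.

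\medskip
For estimable continuous utilities, part (a) is best possible.

\begin{theorem}[Characterization for a fixed policy]\label{thm:var}
Let $u:\Omega'\to\SetR$ be continuous, and estimable on $\cH^*$. Let $\pi$ be computable. The number $V^\pi_{\xi,u}$ is l.s.c.\ after translation for every universal mixture $\xi$ iff
\begin{equation}\label{eq:var}
\sum_{x\ne\epsilon}|\Delta u(x)|\,\xi^\pi(x)<\infty .
\end{equation}
\end{theorem}

Condition \eqref{eq:var} does not depend on the mixture, since any two dominate each other.

\begin{proof}
If \eqref{eq:var} holds, let $f$ and $g$ accumulate the positive and negative parts, respectively, of $u(\epsilon)$ and the increments $\Delta u$. Theorem~\ref{thm:mix}(a) applies.

Suppose \eqref{eq:var} fails. Rescale so that $|u|\le1$, and write $v(\nu):=V^\pi_{\nu,u}$. The map $v$ is linear and $|v(\nu)|\le\nu(\epsilon)$. Since $u$ is continuous, $v$ is continuous under pointwise convergence. We construct an l.s.c.\ environment $\nu$ such that $v(\nu)$ is not a difference of l.s.c.\ reals. This suffices: $\xi':=(\xi+\nu)/2$ is a universal mixture and $v(\nu)=2v(\xi')-v(\xi)$, so the conclusion fails for $\xi$ or for $\xi'$.

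Take computable rational environments $0=\xi_0\le\xi_1\le\cdots\uparrow\xi$ of finite support. By updating shorter histories first, we may assume each step changes at most one history. Since $v(\xi_j)=u(\epsilon)\xi_j(\epsilon)+\sum_x\Delta u(x)\xi_j^\pi(x)$, we get
\begin{equation}\label{eq:inf}
\sum_j|v(\xi_{j+1})-v(\xi_j)|=\infty .
\end{equation}
Let $(q^i_s)_s$, for $i\ge0$, be uniformly computable rational sequences of finite total variation whose limits include all differences of l.s.c.\ reals. For example, take the differences of all pairs of lower approximations, each clipped to a bounded interval.

Each index $i$ holds a weight $b_i$ and a counter $j_i$, initially $2^{-i-2}$ and $0$. Let $\mu_0:=0$. At stage $s$, compute a rational $v_s$ within $2^{-s}$ of $v(\mu_s)$. The least $i\le s$ with $|v_s-q^i_s|<2^{-j_i}$ \emph{acts}. It sets
\[
\mu_{s+1}:=\mu_s+b_i(\xi_{j_i+1}-\xi_{j_i}),
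\]
increments $j_i$, and restarts every $i'>i$ with counter $0$ and weight $2^{-i'-s-3}$. If there is no such $i$, let $\mu_{s+1}:=\mu_s$. Each $\mu_s$ is a sum of terms $b\,\xi_j$, one for each weight $b$ issued, and these weights total less than $1$. So $\nu:=\lim_s\mu_s$ is an l.s.c.\ environment and $v_s\to v(\nu)$.

Suppose $i$ is the least index acting infinitely often. After its last restart, let it act at stages $s_0<s_1<\cdots$, so its counter at stage $s_j\ge j$ is $j$. Then $\mu_{s_{j+1}}-\mu_{s_j}$ is $b_i(\xi_{j+1}-\xi_j)$ plus an environment built from weights issued at stages $\ge s_j$. These weights total at most $2^{-j}$. Hence
\[
|q^i_{s_{j+1}}-q^i_{s_j}|\ge b_i|v(\xi_{j+1})-v(\xi_j)|-4\cdot2^{-j}.
\]
By \eqref{eq:inf}, this contradicts the finite variation of $q^i$. So every index acts finitely often. For each $i$, then, $j_i$ stabilizes and $|v_s-q^i_s|\ge2^{-j_i}$ for all large $s$. Thus $v(\nu)\ne\lim_sq^i_s$. \qed
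\end{proof}

\begin{example}
Every sum of bounded rewards with summable discounts satisfies \eqref{eq:var}, whatever the signs. The utility $(-1)^{\ell(x)}/(\ell(x)+1)$, extended by $0$ to $\cH^\infty$, does not.
\end{example}

\section{AIXI with Rewards of Both Signs}

We now turn to the standard agent. Let $r:\cE\to[-1,1]$ be rational, and write $r(x)$ for the reward of the last percept of $x$. Let $\gamma_t\ge0$ be a computable sequence of rationals with finite estimable sum, and put $\Gamma_t:=\sum_{d\ge t}\gamma_d$. Under the death interpretation, the utility is $u_r(z):=\sum_{t\le\ell(z)}\gamma_tr(z_{1:t})$, and
\begin{equation}\label{eq:R}
\begin{split}
V^\pi_{\xi,u_r+C}(h)&=\big(C+u_r(h)\big)\xi(h)+R^\pi(h),\\
R^\pi(h)&:=\sum_{x\sqsupset h}\gamma_{\ell(x)}r(x)\pi(x|h)\xi(x).
\end{split}
\end{equation}
Let $R^*:=\sup_\pi R^\pi$.

\begin{theorem}[Discount threshold]\label{thm:disc}
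For every universal mixture $\xi$:
\begin{enumerate}
\item[(a)] If $\sum_t\gamma_tk^t<\infty$, then $h\mapsto V^*_{\xi,u_r}(h)$ is l.s.c.\ after translation.
\item[(b)] If $\sum_t\Gamma_t<\infty$, then $h\mapsto V^\pi_{\xi,u_r}(h)$ is l.s.c.\ after translation for each computable $\pi$. If moreover $r\le0$, so is $h\mapsto V^*_{\xi,u_r}(h)$.
\item[(c)] Suppose some percept has reward $0$, at least two have positive reward, and at least two have negative reward. If $\limsup_t\gamma_t^{1/t}>1/k$, then $h\mapsto V^*_{\xi,u_r}(h)$ is not a difference of two bounded l.s.c.\ functions. In particular, it is not l.s.c.\ after translation.
\end{enumerate}
\end{theorem}

\paradot{Proof of (a) and (b)}
For (a), let $f$ and $g$ accumulate the positive and negative parts of the discounted rewards. By \eqref{eq:level}, $\sum_x\Delta g(x)\xi(x)\le\sum_t\gamma_tk^t$, so Theorem~\ref{thm:mix}(b) applies.

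For (b), by \eqref{eq:R} and Lemma~\ref{lem:abs}(b) it suffices to find an l.s.c.\ $F$ with $0\le F(h)\le\Gamma_{\ell(h)+1}\xi(h)$ such that $R^\pi+F$, respectively $R^*+F$, is l.s.c. For computable $\pi$, take $F(h):=\sum_{x\sqsupset h}\gamma_{\ell(x)}\pi(x|h)\xi(x)$ and use $1+r\ge0$. For $r\le0$, take $F:=-R^*$. This is the increasing limit of its finite-horizon versions, each of which is a minimum of finitely many l.s.c.\ quantities. \qed

\medskip
For (c), we make each of $k^n$ action sequences optimal in turn, and raise its value by about $\Gamma_n$ while it is optimal. The difficulty is that our environment has only a small weight in $\xi$, so the other environments could cancel its moves. The next lemma removes this difficulty.

A finite set $T$ of histories is \emph{compatible} if any two distinct members are incomparable and first differ in a percept. For chronological $\nu$, induction gives
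\begin{equation}\label{eq:comp}
\sum_{x\in T}\nu(x)\le\nu(y)\quad\text{if $T$ is compatible and all its members extend $y$.}
\end{equation}

\begin{definition}[request strategy]
A request strategy is an algorithm that, given a history $h$ and a rational $\kappa>0$, enumerates \emph{requests} $(x,m)$ with $x\in\cH^*$ and rational mass $m>0$. On each input, the histories of distinct requests must be incomparable, and the masses requested on any compatible set must total at most $1$.
\end{definition}

\begin{lemma}[Copying]\label{lem:copy}
For every request strategy and every $\delta>0$, there is an input $(h,\kappa)$ such that $\xi(h)<(1+\delta)\kappa$, and $\xi(hx)>\kappa m$ for every request $(x,m)$ made on this input.
\end{lemma}

\begin{proof}
Enumerate the positive rationals as $\kappa_j$. Fix a percept $e$, and put $d_j:=(a^1e)^ja^0e$. Distinct $d_j$ first differ in an action. We enumerate a set $Z$ of histories with masses $m(z)$, starting from $\epsilon$ with mass $1$. Whenever $z\in Z$ and the strategy requests $(x,m)$ on input $(zd_j,\kappa_j)$, we add the \emph{child} $zd_jx$ with mass $m(z)m$. The children of $z$ are incomparable proper extensions of $z$, so each member of $Z$ is generated only once.

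We claim that a compatible $T\subseteq Z$ whose members extend $z\in Z$ has total mass at most $m(z)$. If $z\in T$, then $T=\{z\}$. Otherwise all members of $T$ extend the same $zd_j$. The children of $z$ that they extend form a compatible set, so these children have total mass at most $m(z)$. Induction on the number of generations proves the claim.

Let $\nu(y)$ be the supremum of the total masses of compatible sets $T\subseteq Z$ whose members extend $y$. Then $\nu$ is l.s.c., $\nu(\epsilon)\le1$, and $\nu(z)\ge m(z)$ on $Z$. It is chronological, because compatible sets above $yae'$ for different percepts $e'$ have a compatible union. Since $\xi$ dominates $\nu$,
\[
\alpha:=\inf_{z\in Z}\xi(z)/m(z)>0 .
\]
Choose $z\in Z$ with $\xi(z)<(1+\delta)\alpha\,m(z)$, and then $j$ with $\xi(z)/(1+\delta)<\kappa_j<\alpha\,m(z)$. Let $h:=zd_j$. Then $\xi(h)\le\xi(z)<(1+\delta)\kappa_j$. Each request $(x,m)$ on input $(h,\kappa_j)$ has $hx\in Z$, so $\xi(hx)\ge\alpha\,m(z)m>\kappa_jm$. \qed
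\end{proof}

\paradot{Proof of Theorem~\ref{thm:disc}(c)}
Suppose $V^*_{\xi,u_r}(\cdot)$ is a difference of bounded l.s.c.\ functions. By \eqref{eq:R}, there are computable rationals $Q_s(h)\to R^*(h)$ and an integer $M$ with
\begin{equation}\label{eq:M}
\sum_s|Q_{s+1}(h)-Q_s(h)|\le M\quad\text{for all }h .
\end{equation}
Fix percepts $e^0\ne e^1$ with $r(e^0)=0$, and a rational $\theta>1$ with $\theta/k<\limsup_t\gamma_t^{1/t}$. Let $\beta$ be the least non-zero value of $|r|$, and put
\[
D:=|\cE|,\qquad B:=\frac{\theta}{\theta-1},\qquad
\eta:=\frac\beta4,\qquad \delta:=\frac{\beta\eta}{60BD}.
\]
We describe a request strategy and apply Lemma~\ref{lem:copy} to contradict \eqref{eq:M}.

\smallskip\noindent\emph{Step 1: parameters.}
On input $(h,\kappa)$, let $\mu_s(x):=\xi_s(hx)/\kappa$ and $q_s:=Q_s(h)/\kappa$, where $\xi_s\uparrow\xi$ are computable rational environments. For the rest of the proof, time is counted from $h$: the symbols $\gamma_t,\Gamma_t$ stand for $\gamma_{\ell(h)+t},\Gamma_{\ell(h)+t}$. The strategy searches for $n\ge1$ with
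\begin{equation}\label{eq:n}
\sum_{1\le t<n}\gamma_tk^t+\Gamma_nk^n<B\,\Gamma_nk^n,
\qquad
\frac\eta4\,\Gamma_nk^n>\frac M\kappa .
\end{equation}
Such an $n$ exists. The sequence $\Gamma_n(k/\theta)^n$ is unbounded. Whenever it reaches a new maximum, $\gamma_tk^t\le\theta^{t-n}\Gamma_nk^n$ for all $t<n$, which gives the first inequality. The second holds at all sufficiently late maxima.

Next the strategy finds $N\ge n$ with $2\Gamma_{N+1}<\delta\Gamma_n$. Put $\bar\Gamma_t:=\sum_{d=t}^N\gamma_d$, so that $\bar\Gamma_n\ge\Gamma_n/2$. Let
\[
G_s:=\max_\pi\sum_{1\le\ell(x)\le N}\gamma_{\ell(x)}r(x)\pi(x|\epsilon)\mu_s(x).
\]
This and the following maxima may be taken over deterministic policies.

A \emph{node} is an action string $p\in\cA^t$ with $1\le t\le n$, and a \emph{leaf} is a node of length $n$. The \emph{exits} of $p$ are the histories $p_1e^0\cdots p_{t-1}e^0p_te$, where $e\ne e^0$ if $t<n$ and $e$ is arbitrary if $t=n$. Exits are pairwise incomparable, and every history with non-zero last reward extends one. A deterministic policy chooses a leaf and then, independently, a continuation after each exit along it. Therefore
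\begin{equation}\label{eq:G}
\begin{split}
G_s&=\max_{b\in\cA^n}\ \sum_{p\sqsubseteq b}S_s(p),\\
S_s(p)&:=\sum_{y\text{ exit of }p}\ \max_\pi\sum_{x\sqsupseteq y,\ \ell(x)\le N}
\gamma_{\ell(x)}r(x)\pi(x|y)\mu_s(x).
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 2: deposits and checkpoints.}
Requests are made in groups called \emph{deposits}. If the $i$th deposit places mass $m$ at an exit $y$ with last percept $e$, it requests mass $m$ on each of the histories
\[
y\;c_1e\cdots c_Ne\;(a^0e^0)^i\,a^0e^1,\qquad c\in\cA^N .
\]
Let $m(y)$ be the total mass deposited at $y$ so far. The \emph{offset} of a node is $\Lambda(p):=\sum_{y\text{ exit of }p}r(y)m(y)$. The \emph{load} of a leaf $b$ is the sum of $m(y)$ over the exits of all nodes $p\sqsubseteq b$.

A \emph{checkpoint} is a stage $s$, later than the previous checkpoints, at which $|q_s-G_s|<\delta\Gamma_n$ and $\mu_s(x)\ge m$ for every request $(x,m)$ made so far. These conditions are semidecidable. At a checkpoint, \eqref{eq:comp} shows that $\mu_s(y\,c_1e\cdots c_de)\ge m(y)$ for each exit $y$ with last percept $e$, each $0\le d\le N$, and all actions $c_1,\dots,c_d$.

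Call $\mu_s(y)-m(y)\ge0$ the \emph{excess} of $y$. Let $\zeta(p)$ be the largest excess among the exits of $p$, and \emph{mark} one exit attaining it. The marks are chosen anew at each checkpoint.

Under any deterministic continuation from $y$, and at each time from $\ell(y)$ to $N$, mass at least $m(y)$ receives reward $r(y)$. The remaining mass is at most the excess. Hence at a checkpoint, for $p\in\cA^t$,
\begin{equation}\label{eq:S}
|S_s(p)-\bar\Gamma_t\Lambda(p)|\le D\,\bar\Gamma_t\,\zeta(p).
\end{equation}

To \emph{shift} $p$ by a rational $\lambda\ne0$, choose an unmarked exit $y$ of $p$ whose reward has the sign of $\lambda$, and deposit $\lambda/r(y)$ there. Such an exit exists by the assumption on the percepts. The shift adds $\lambda$ to $\Lambda(p)$ and uses mass at most $|\lambda|/\beta$.

\smallskip\noindent\emph{Step 3: the strategy.}
The strategy searches for a checkpoint at the start and after every shift. It treats the leaves $b$ in lexicographic order. Let $\hat\zeta(p)$ be the current $\zeta(p)$ rounded up to a multiple of $\delta/n$. While $b$ is being treated, the \emph{target} of $p$ is $D\hat\zeta(p)$ if $p\sqsubseteq b$, and $-D\hat\zeta(p)$ otherwise.
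\begin{enumerate}
\item[(i)] While some node's offset differs from its current target, shift one such node to its target. Let $s_b$ be the checkpoint at which no such node remains.
\item[(ii)] Shift $b$ by $\eta$. Let $s_b'$ be the next checkpoint.
\end{enumerate}
One rule overrides these. If at any checkpoint some leaf $b'$ has $\sum_{p\sqsubseteq b'}\zeta(p)>\delta$, the strategy \emph{aborts}: it makes one deposit at an unmarked exit of $b'$, raising the load of $b'$ to $1$, and stops.

\smallskip\noindent\emph{Step 4: the requests are legal on every input.}
Between consecutive checkpoints there is one deposit, and it avoids the marked exits. So $\zeta(p)$ never decreases. At every checkpoint without an abort, $\sum_{p\sqsubseteq b}\hat\zeta(p)\le2\delta$ for all leaves $b$. The leaves extending $p$ are consecutive, so the sign in the target of $p$ changes at most twice. It follows that targets change finitely often, and that only finitely many shifts occur.

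Counted from $0$, the target of $p$ has total variation at most $5D\hat\zeta(p)$, where $\hat\zeta(p)$ is taken at the latest checkpoint without an abort. The absolute values of the shifts of $p$ total at most this amount, plus $2\eta$ if $p$ is a leaf. So, before any abort, every leaf has load at most $(10D\delta+2\eta)/\beta<1$. At most $10D\delta/\beta$ of this load comes from its proper prefixes. An abort changes only the load of $b'$, to $1$.

All requested histories are incomparable. Two of them first differ in an action if they belong to the same deposit or to incomparable nodes. Hence the mass requested on a compatible set is at most the load of some leaf, which is at most $1$. We have a request strategy.

\smallskip\noindent\emph{Step 5: on a suitable input, every leaf is treated.}
Take $(h,\kappa)$ from Lemma~\ref{lem:copy}, and let $\mu:=\lim_s\mu_s$. Then $\mu(\epsilon)<1+\delta$, and $\mu(x)>m$ for every request $(x,m)$. The limits of $q_s$ and $G_s$ differ by at most $\Gamma_{N+1}\mu(\epsilon)<\delta\Gamma_n$. So every search for a checkpoint succeeds.

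Suppose the strategy aborts at $b'$. After the last deposit, every exit has $\mu(y)\ge m(y)$, and the marked exit of $p$ has $\mu(y)\ge m(y)+\zeta(p)$. The exits along $b'$ form a compatible set, so
\[
\mu(\epsilon)\ge1+\sum_{p\sqsubseteq b'}\zeta(p)>1+\delta ,
\]
which is false. Thus all $k^n$ leaves are treated, and the intervals $[s_b,s_b')$ are disjoint.

\smallskip\noindent\emph{Step 6: the variation is too large.}
At stage $s_b$, \eqref{eq:S} gives $S_{s_b}(p)\ge0$ for $p\sqsubseteq b$ and $S_{s_b}(p)\le0$ for every other node. So $b$ attains the maximum in \eqref{eq:G}, and
\begin{equation}\label{eq:jump}
G_{s_b'}-G_{s_b}\ge\sum_{p\sqsubseteq b}\big(S_{s_b'}(p)-S_{s_b}(p)\big).
\end{equation}
By \eqref{eq:S}, the term $p=b$ is at least $\bar\Gamma_n(\eta-2D\delta)\ge\Gamma_n(\eta/2-2D\delta)$.

To bound the other terms, let $p$ have length $t<n$, and let $X(p)$ be the total $\mu_s$-mass of its exits at the last checkpoint $s$. Adding deposits and excesses, Step~4 gives $\sum_{p\sqsubset b}X(p)\le10D\delta/\beta+D\delta$ for each leaf $b$. Averaging over the leaves,
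\begin{equation}\label{eq:X}
\sum_{1\le t<n}\ \sum_{p\in\cA^t}k^{-t}X(p)\le11D\delta/\beta .
\end{equation}
Also,
\[
|S_{s_b'}(p)-S_{s_b}(p)|\le\sum_{y\text{ exit of }p}\max_\pi
\sum_{x\sqsupseteq y,\ \ell(x)\le N}\gamma_{\ell(x)}\pi(x|y)\big(\mu_{s_b'}(x)-\mu_{s_b}(x)\big).
\]
Sum this over the $k^{n-t}$ leaves $b$ extending $p$. By \eqref{eq:level}, histories of length at least $n$ contribute at most $\Gamma_nX(p)$ per leaf. For histories of length $d<n$, replace $\pi(x|y)$ by $1$. The increments of $\mu_s(x)$ over disjoint intervals total at most its value at the last checkpoint. So by \eqref{eq:level}, length $d$ contributes at most $\gamma_dk^{d-t}X(p)$ for all these leaves together. With \eqref{eq:n}, we obtain
\begin{equation}\label{eq:noise}
\sum_{b\sqsupset p}|S_{s_b'}(p)-S_{s_b}(p)|\le B\,\Gamma_nk^{n}\,k^{-t}X(p).
\end{equation}
Now sum \eqref{eq:jump} over all leaves. Using \eqref{eq:X}, \eqref{eq:noise}, and $|q_s-G_s|<\delta\Gamma_n$ at checkpoints,
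\begin{align*}
\sum_b(q_{s_b'}-q_{s_b})
&\ge\Gamma_nk^n\Big(\frac\eta2-2D\delta-\frac{11BD\delta}{\beta}-2\delta\Big)\\
&\ge\Gamma_nk^n\Big(\frac\eta2-\frac{15BD\delta}{\beta}\Big)
=\frac\eta4\,\Gamma_nk^n>\frac M\kappa .
\end{align*}
Since $q_s=Q_s(h)/\kappa$ and the intervals are disjoint, this contradicts \eqref{eq:M}. \qed

\paradot{Note on the size of the constant}
For geometric discounts $\gamma_t=\gamma^t$, a large constant is needed only at the start of the interaction. In (a) and (b), \emph{every} rational $C>-\inf u_r$ works outside a finite set of histories. Indeed, in each case there is an l.s.c.\ $F$ with $0\le F(h)\le O(\gamma^{\ell(h)})\xi(h)$ such that $R^*+F$ (or $R^\pi+F$) is l.s.c.; for (a), take $F(h):=\sum_{x\sqsupset h}\gamma^{\ell(x)}\xi(x)$. Lemma~\ref{lem:abs}(b), applied to $\ell(h)F(h)$, gives $C'$ such that $C'\xi(h)/\ell(h)-F(h)$ is l.s.c.\ for $h\ne\epsilon$. By \eqref{eq:R}, the value function is then l.s.c.\ on all $h$ with $C'/\ell(h)\le C+\inf u_r$.

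\section{Discussion}

Across all environments, the computational advantage of the Choquet integral comes from monotonicity along histories. In the universal mixture, much of that advantage is shared by the death interpretation. Under any geometric discount, every computable policy has an l.s.c.\ value function after translation, whatever the signs of the rewards. The same holds for the optimal value function when the rewards are non-positive, which includes the inverted rewards given as a problem case in \cite{WH25}. An obstruction appears when gains, losses and optimization are combined. The discount then competes with the number of action sequences, and the threshold is $\gamma=1/|\cA|$.

We have not settled the boundary case $\gamma=1/|\cA|$, nor whether the assumption on the percepts in Theorem~\ref{thm:disc}(c) can be dropped. That lower bound concerns the value as a function of the history, and leaves open the status of the single number $V^*_{\xi,u_r}$ above the threshold.

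\end{document}
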